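\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Approximability of Multi-Dimensional Change-Point Detection\\
via Continuous Piecewise Linear Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a multi-dimensional time series can be fitted near-optimally by a continuous piecewise linear function with shared, freely placed breakpoints. The observations are equally spaced, and both the dimension and the number of segments are part of the input. If every segment must contain at least two observations, the problem has a polynomial-time approximation scheme under every $\ell_q$ loss. Without this requirement, it still has a scheme under the $\ell_1$ and $\ell_\infty$ losses, but it is NP-hard to approximate within any constant factor under least squares and under every other $\ell_q$ loss. The scheme is a network formulation whose constraints depend on neither the data nor the dimension. For the three standard losses, we also rule out fully polynomial schemes under standard complexity assumptions. These results answer a question of Narula and Dey on fitting several shared breakpoints.
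\end{abstract}

\section{Introduction}

Continuous piecewise linear (PWL) fitting describes a time series by a trend that bends at a limited number of unknown times. When many signals respond to the same events, these times are common to all of them. Such models are used for changes of velocity along trajectories (\citet{do2026}) and for temperature records and engine sensors (\citet{nd2026}). We consider the offline problem: given $T$ observations in $\R^D$, find a continuous PWL function with $K$ segments that minimizes the fitting error.

\citet{ndx2026} give mixed-integer programming (MIP) formulations for PWL fitting whose segment-assignment constraints define an integral polytope. They treat continuity for a single signal, and shared change-points without continuity. When the two are combined, each breakpoint enters $D$ bilinear equations, and neighboring segments interact through a vector in $\R^D$. \citet{nd2026} solve the combined problem in polynomial time for one breakpoint, under the $\ell_1$, $\ell_2$ and $\ell_\infty$ losses. They ask whether it remains polynomial for a fixed number of breakpoints, and whether it is NP-hard in general.

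We answer both questions, and then settle the broader one of when solutions of guaranteed quality can be computed efficiently. Our contributions are the following.
\begin{itemize}
\item A polynomial-time approximation scheme (PTAS) is given for arbitrary $D$ and $K$. It applies to every $\ell_q$ loss when each segment must contain at least two observations, and to the $\ell_1$ and $\ell_\infty$ losses with no such requirement.
\item In every remaining case, which includes unrestricted least squares, approximation within any constant factor is proved NP-hard. The cases covered by the scheme are therefore the only ones that admit a constant factor, unless $\mathrm P=\mathrm{NP}$.
\item For the three standard losses, the running time is shown not to be improvable to a polynomial in $1/\varepsilon$, under standard assumptions. For fixed $K$, the exact problem is shown to be polynomial.
\end{itemize}
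The running time of the scheme has a large exponent. The results classify the problem, and no claim about practical performance is made.

\subsection{Literature Review}

Without continuity, the error is a sum over segments, and dynamic programming is exact in any dimension (\citet{bai2003}). With continuity and $D=1$, the $\ell_\infty$ problem is polynomial (\citet{hakimi1991}), and exact MIP formulations are given by \citet{rebennack2020}, \citet{goldberg2021} and \citet{ndx2026}. \citet{fearnhead2019} solve a penalized version, with breakpoints at observation times, by a recursion on the fitted value at the last breakpoint.

The closest approximation result is that of \citet{aronov2006}, who give fully polynomial-time approximation schemes (FPTAS) for the $\ell_1$ and $\ell_2$ losses when $D=1$. In higher dimension, discretizing the fitted value at a breakpoint takes time exponential in $D$. The same holds for a direct use of the linear programs of \citet{bienstock2018}, whose size is exponential in the treewidth of the model. To our knowledge, neither a PTAS nor an inapproximability result was known when $D$ and $K$ are both unbounded.

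Several of our tools have precedents. The alternating sign patterns of linear splines are classical (\citet{deboor2001}). Averaging over overlapping windows is related to the shifting technique of \citet{hochbaum1985} and \citet{baker1994}. Here nothing may be discarded at the ends of a window and no breakpoint may be added, so the local solutions must be merged. Encoding a two-prover game as a nonlinear program over a polytope is due to \citet{feige1992} and \citet{bellare1995}, and \citet{brieden2002} studies the related hardness of norm maximization.

Section~\ref{sec:problem} states the classification and introduces the change of variables behind both of its halves. Section~\ref{sec:scheme} develops the approximation scheme, Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The appendices contain the supporting constructions.

\section{Continuous Fitting with Shared Change-Points}
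\label{sec:problem}

Let $y_1,\dots,y_T\in\mathbb Q^D$ be observed at times $1,\dots,T$. Fix $q\in[1,\infty]$, rational or infinite, and let $q'$ be its conjugate exponent. For any array, $\|\cdot\|$ denotes the entrywise $\ell_q$ norm.

An \emph{assignment} with minimum segment length $h\ge0$ is a sequence of integers $0=\tau_0\le\dots\le\tau_K=T$ with $\tau_j-\tau_{j-1}\ge h$. Segment $j$ consists of the observations $\tau_{j-1}+1,\dots,\tau_j$. Real breakpoints $r_1\le\dots\le r_{K-1}$ are \emph{compatible} with $\tau$ if $r_j\in[\tau_j,\tau_j+1]$. The continuous PWL functions with these breakpoints, sampled at $t=1,\dots,T$, form the space
\[
V(r)=\operatorname{span}\{1,\ t,\ (t-r_1)_+,\dots,(t-r_{K-1})_+\}\subseteq\R^T .
\]
A \emph{fit} consists of an assignment, compatible breakpoints $r$, and an array $g\in\R^{T\times D}$ whose columns lie in $V(r)$. Its loss is $\|y-g\|$, and $\OPT$ is the infimum of the loss over all fits. The case $h=0$ is the unrestricted problem. As in \citet{nd2026}, slopes and intercepts are not bounded. We assume $2\le K\le T-2$ and $Kh\le T$, since otherwise the problem is convex, solved by interpolation, or infeasible.

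\begin{theorem}[Classification]\label{thm:main}
Let $T$, $D$ and $K$ be part of the input.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $h\ge2$ or $q\in\{1,\infty\}$; here $h$ may also be part of the input. Given $\varepsilon,\eta\in(0,1)$, a fit with loss at most $(1+\varepsilon)\OPT+\eta$ can be computed in time $(T/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input length and $\log(1/\eta)$. The term $\eta$ can be dropped whenever $\OPT>0$.
\item Suppose that $h\le1$ and $1<q<\infty$. Then approximating $\OPT$ within any constant factor is NP-hard. For every $\zeta>0$, no polynomial-time algorithm achieves the factor $2^{(\log T)^{1-\zeta}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog} n})$.
\item For $q\in\{1,\infty\}$ and any fixed $h$, there is no FPTAS unless $\mathrm P=\mathrm{NP}$. For $q=2$, with $h\ge2$ part of the input, there is none unless $\mathrm{FPT}=\mathrm W[1]$. The exact problem is NP-hard in both cases.
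\end{enumerate}
\end{theorem}

All lower bounds hold on instances with $\OPT>0$. Implied constants may depend on $q$.

\subsection{Proper Assignments}

Call $2,\dots,T-1$ the \emph{nodes}, and write $\Delta g_t=g_{t-1}-2g_t+g_{t+1}$ for a node $t$. Vectors indexed by nodes are extended by zero. Let $\chi_s$ be the unit vector at $s$, or zero if $s$ is not a node. If $r_j=s_j+\theta_j$ with $s_j$ an integer and $\theta_j\in[0,1]$, then
\begin{equation}\label{eq:hinge}
\Delta(t-r_j)_+=(1-\theta_j)\chi_{s_j}+\theta_j\chi_{s_j+1}.
\end{equation}
The kernel of $\Delta$ consists of the affine sequences. Hence $g\in V(r)$ if and only if $\Delta g$ is orthogonal to
\[
W(r)=\{\mu\in\R^{\{2,\dots,T-1\}}:\ (1-\theta_j)\mu_{s_j}+\theta_j\mu_{s_j+1}=0\ \text{ for all } j\}.
\]
An assignment is \emph{proper} if no segment is empty and the first and last segments each contain at least two observations. For $h\ge2$ this is automatic. For $h\le1$, the next lemma shows that it may be assumed.

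\begin{lemma}[Reduction to Proper Assignments]\label{lem:proper}
For any $K-1$ breakpoints $r$, there are $K-1$ breakpoints $r'$, compatible with a proper assignment, such that $V(r)\subseteq V(r')$.
\end{lemma}
\begin{proof}
Link the nodes $s$ and $s+1$ if the open interval $(s,s+1)$ contains a breakpoint. The space $W(r)$ is a direct sum over the resulting components, and each component contributes at most one dimension. Since $\dim W(r)\ge c:=T-K-1\ge1$, we can select $c$ components that each contribute one.

Let $r'$ keep one breakpoint from each link of a selected component, and place one breakpoint at each node outside these components. This gives $T-2-c=K-1$ breakpoints. The space $W(r')$ is the sum of the $c$ selected one-dimensional spaces, so $W(r')\subseteq W(r)$ and $V(r)\subseteq V(r')$.

Give a breakpoint in $(s,s+1)$ the index $s$. Give a breakpoint at a node $s$ the index $s$ if it precedes all selected components, and $s-1$ otherwise. These indices are distinct and lie in $\{2,\dots,T-2\}$. In increasing order, they form the required assignment.
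\end{proof}

\subsection{Junction Weights}

Fix a proper assignment. A segment is \emph{long} if it contains at least two observations. Let $S_0,\dots,S_m$ be the long segments, in order. For $b=1,\dots,m$, put $u_b=\max S_{b-1}$ and $v_b=\min S_b$, and define the \emph{junction} $J_b=\{u_b,\dots,v_b\}$. Its interior $I_b=J_b\setminus\{u_b,v_b\}$ consists of one-observation segments, and is empty when $h\ge2$.

The junctions are disjoint sets of nodes, and the other nodes are the interior points of the long segments. Each pair $t,t+1\in J_b$ corresponds to exactly one breakpoint. We replace the breakpoints of $J_b$ by a probability vector $\lambda^b$ on $J_b$, extended by zero. With $(B\lambda)_t=\lambda_{t-1}+2\lambda_t+\lambda_{t+1}$, set
\begin{equation}\label{eq:phi}
\phi(\lambda,g)=\sum_t(-1)^{t+1}\lambda_t\,\Delta g_t=\sum_t(-1)^t(B\lambda)_t\,g_t\ \in\R^D .
\end{equation}

\begin{definition}[Weighted Fit]
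A \emph{weighted fit} consists of a proper assignment, probability vectors $\lambda^1,\dots,\lambda^m$ on its junctions, and an array $g$ that is affine on every long segment and satisfies $\phi(\lambda^b,g)=0$ for all $b$. Its loss is $\|y-g\|$.
\end{definition}

\begin{lemma}[Repair]\label{lem:repair}
If $g$ is affine on every long segment, then for any weights one can compute a weighted fit $g'$ with these weights and $\|g-g'\|\le T^3\sum_b\|\phi(\lambda^b,g)\|$.
\end{lemma}
\begin{proof}
Choose $t_b\in J_b$ with $\lambda^b_{t_b}\ge1/T$. The sequence $(t-t_b)_+$ is affine on every long segment and has norm at most $T^2$. Its value under $\phi(\lambda^b,\cdot)$ is $\pm\lambda^b_{t_b}$, and its value at every other junction is zero. Subtracting a suitable $\R^D$-multiple of it for each $b$ gives $g'$.
\end{proof}

\begin{proposition}[Equivalence of Fits and Weighted Fits]\label{prop:weights}
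The infimum of the loss over weighted fits equals $\OPT$. A rational weighted fit can be converted into a fit whose loss is larger by at most $\eta$, in time polynomial in its length and $\log(1/\eta)$.
\end{proposition}
\begin{proof}
Write the breakpoint corresponding to $t,t+1\in J_b$ as $t+\theta_t$. The vector $((-1)^t\lambda^b_t)_t$ lies in $W(r)$ exactly when
\begin{equation}\label{eq:theta}
(1-\theta_t)\lambda^b_t=\theta_t\lambda^b_{t+1}\qquad\text{for all } t,t+1\in J_b .
\end{equation}
This system has a probability vector as a solution when all $\theta_t\in(0,1)$, and by compactness also when $\theta_t\in[0,1]$. Moreover, $\chi_t\in W(r)$ for every node $t$ outside the junctions. By Lemma~\ref{lem:proper}, every fit therefore gives a weighted fit with the same loss.

Conversely, suppose that all weights are positive, and put $\theta_t=\lambda^b_t/(\lambda^b_t+\lambda^b_{t+1})$. The vectors just listed then span $W(r)$, so the weighted fit is a fit. For general weights, mix each $\lambda^b$ with a proportion $\xi>0$ of the uniform vector on $J_b$. After this change $\|\phi(\lambda^b,g)\|\le4\xi\|g\|$, and Lemma~\ref{lem:repair} moves $g$ by at most $4\xi T^4\|g\|$. Choose $\xi$ so that this is at most $\eta$.
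\end{proof}

\begin{remark}[The Additive Term]\label{rem:eta}
For a proper assignment, minimize over the weights the largest absolute entry among the vectors $\phi(\lambda^b,y)$ and the vectors $\Delta y_t$ at nodes outside the junctions. This is a linear program (LP). Every weighted fit with this assignment has loss at least a quarter of its value, and if the value is zero then $y$ is itself a weighted fit. Thus $\OPT$ is either zero or at least $2^{-P}$, for a fixed polynomial $P$ in the input length. In the second case, taking $\eta=\varepsilon2^{-P}$ gives a purely multiplicative guarantee.
\end{remark}

\section{A Near-Exact Network Formulation}
\label{sec:scheme}

Throughout this section, $h\ge2$ or $q\in\{1,\infty\}$. We first show that the problem becomes convex once a few scalars are fixed at each junction, however many breakpoints the junction contains. We then show that these scalars can be chosen by a shortest path computation.

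\subsection{Convex Formulation for Fixed Junction Types}

In terms of the residual $e=y-g$, the constraint at a junction $J=\{u,\dots,v\}$ with interior $I$ reads $\phi(\lambda,e)=\phi(\lambda,y)$. The right side is linear in $\lambda$, and we keep it exact. On the left side, the coefficients of $e_{u-1},e_u,e_v,e_{v+1}$ depend only on $\lambda_u,\lambda_{u+1},\lambda_{v-1},\lambda_v$. By H\"older's inequality, the interior matters only through
\[
\nu(\lambda)=\|(B\lambda)_I\|_{q'}\in[0,4].
\]
We round these five numbers. Let $\kappa=1/\lceil T^4/\varepsilon\rceil$.

\begin{definition}[Types and Chains]
A \emph{type} consists of endpoints $u<v$ and five multiples of $\kappa^2$, namely $a_1,\dots,a_4\in[0,1]$ and $\bar\nu\in[0,4]$, with $\bar\nu=0$ if $I=\emptyset$. If $q=1$ and $I\ne\emptyset$, it also includes an index $s\in I$. The polytope $\Lambda$ of the type consists of the probability vectors $\lambda$ on $J$ such that
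\[
(\lambda_u,\lambda_{u+1},\lambda_{v-1},\lambda_v)-(a_1,a_2,a_3,a_4)\in[0,\kappa^2]^4
\]
and, when $I\neq\emptyset$,
\begin{equation}\label{eq:nu}
\sum_{t\in I}(B\lambda)_t\ge\bar\nu\quad\text{if }q=\infty,
\qquad\qquad (B\lambda)_s\ge\bar\nu\quad\text{if }q=1 .
\end{equation}
A \emph{chain} $\omega=(\omega_1,\dots,\omega_m)$ is a sequence of types with nonempty polytopes $\Lambda_1,\dots,\Lambda_m$, whose endpoints are those of the junctions of a proper assignment with $K$ segments and minimum length $h$.
\end{definition}

There are $(T/\varepsilon)^{O(1)}$ types. The type $\omega_b$ defines the rounded boundary terms
\[
L_b(e)=(-1)^u\big[(2a_1+a_2)e_u-a_1e_{u-1}\big],\qquad
R_b(e)=(-1)^v\big[(2a_4+a_3)e_v-a_4e_{v+1}\big],
\]
which involve only $S_{b-1}$ and $S_b$, respectively. To a chain $\omega$ we attach the following convex program.

\paragraph{Decision variables.} A residual $e_t\in\R^D$ for each $t$ in a long segment; and for each junction, weights $\lambda^b$ and a vector $z_b\in\R^D$ that stands for the residuals on $I_b$.

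\paragraph{Objective function.} Minimize $\|(e_{S_0},z_1,e_{S_1},\dots,z_m,e_{S_m})\|$.

\paragraph{Constraints.}
\begin{enumerate}[label=\textbf{(F\arabic*)},wide]
\item Segment constraints: $y-e$ is affine on each $S_b$.
\item Weight constraints: $\lambda^b\in\Lambda_b$ for each junction $b$.
\item Continuity constraints: for each junction $b$,
\[
L_b(e)+R_b(e)+(\bar\nu_b+\kappa)\,z_b=\phi(\lambda^b,y).
\]
\end{enumerate}
All constraints are linear. The program is feasible because $\bar\nu_b+\kappa>0$, and its minimum $F(\omega)$ is attained.

\begin{proposition}[Accuracy of the Convex Formulation]\label{prop:convex}
We have $\min_\omega F(\omega)\le(1+\varepsilon)\OPT$. Conversely, a feasible solution of value $c$, for any chain, yields in polynomial time a weighted fit with loss at most $(1+9\varepsilon)c$.
\end{proposition}
\begin{proof}
For $\lambda^b\in\Lambda_b$, the four boundary coefficients in \eqref{eq:phi} differ from their rounded values by at most $\kappa^2$, $3\kappa^2$, $3\kappa^2$ and $\kappa^2$. Thus every $e\in\R^{T\times D}$ satisfies
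\begin{equation}\label{eq:round}
\Big\|\phi(\lambda^b,e)-L_b(e)-R_b(e)-\sum_{t\in I_b}(-1)^t(B\lambda^b)_te_t\Big\|\le8\kappa^2\|e\| .
\end{equation}

Take a weighted fit with residual $e$. Obtain $\omega_b$ by rounding down the four boundary weights and $\nu(\lambda^b)$. For $q=1$, let $s$ maximize $(B\lambda^b)_s$ over $I_b$. Define $z_b$ by (F3). Since $\phi(\lambda^b,y)=\phi(\lambda^b,e)$, inequality \eqref{eq:round} and H\"older's inequality give
\[
\|z_b\|\le\frac{(\bar\nu_b+\kappa^2)\|e_{I_b}\|+8\kappa^2\|e\|}{\bar\nu_b+\kappa}\le\|e_{I_b}\|+8\kappa\|e\| .
\]
Hence $F(\omega)\le(1+8\kappa T)\|e\|\le(1+\varepsilon)\|e\|$. The first claim follows from Proposition~\ref{prop:weights}.

Now take a feasible solution of value $c$. Extend $e$ to each $I_b$ as follows, using zero if $\bar\nu_b=0$. For $q=\infty$, put $e_t=(-1)^t\bar\nu_bz_b/\nu(\lambda^b)$. For $q=1$, put $e_s=(-1)^s\bar\nu_bz_b/(B\lambda^b)_s$, and put zero on the rest of $I_b$. By \eqref{eq:nu} we have $\|e_{I_b}\|\le\|z_b\|$, so $\|e\|\le c$. The sum in \eqref{eq:round} equals $\bar\nu_bz_b$, so (F3) gives
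\[
\|\phi(\lambda^b,y-e)\|\le\kappa\|z_b\|+8\kappa^2c\le9\kappa c .
\]
Applying Lemma~\ref{lem:repair} to $y-e$ adds at most $9\kappa T^4c\le9\varepsilon c$ to the loss.
\end{proof}

\begin{remark}[Role of the Loss]
The hypothesis on $h$ and $q$ serves only to express $\nu(\lambda)\ge\bar\nu$ by the linear constraints \eqref{eq:nu}. On nonnegative vectors, the $\ell_1$ norm is linear and the $\ell_\infty$ norm is a maximum of few linear functions. Section~\ref{sec:limits} shows that for the other norms this lower bound is an actual source of hardness.
\end{remark}

\subsection{Decomposition into Windows}

The number of chains is exponential, and $F(\omega)$ does not separate over junctions. We approximate it by a quantity that does. The following lemma allows two local solutions to be joined inside one long segment.

\begin{lemma}[Splicing on a Long Segment]\label{lem:splice}
Let $0<b<m$, and let $e,e'$ be arrays on $S_b$ that satisfy (F1). There is an array $x$ on $S_b$ that satisfies (F1) and
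\[
R_b(x)=R_b(e),\qquad L_{b+1}(x)=L_{b+1}(e'),\qquad \|x\|\le50\max\{\|e\|,\|e'\|\}.
\]
\end{lemma}
\begin{proof}
Write $S_b=\{v,\dots,u\}$ and $n=u-v+1\ge2$. On affine functions, $R_b$ is a multiple of evaluation at $\alpha=v-a_4/(a_3+a_4)\in[v-1,v]$, where $a_3,a_4$ belong to $\omega_b$. Similarly, $L_{b+1}$ is a multiple of evaluation at some $\alpha'\in[u,u+1]$. If either functional is zero, choose any point of its interval.

The difference $d=e'-e$ is affine. Put
\[
x_t=e_t+\frac{t-\alpha}{\alpha'-\alpha}\,d(\alpha').
\]
Then $x-e$ is affine and vanishes at $\alpha$, while $x-e'$ is affine and vanishes at $\alpha'$. This proves (F1) and the two identities.

Let $M=\max_{t\in S_b}\|d(t)\|$, which is attained at an endpoint. The slope of $d$ has norm at most $2M/(n-1)$. Hence $\|d(\alpha')\|\le3M$ and $\|x-e\|\le3Mn^{1/q}$. Also, $\|d(t)\|\ge M/2$ within distance $(n-1)/4$ of that endpoint, which covers at least $n/4$ observations. Thus $\|e'-e\|\ge Mn^{1/q}/8$, and $\|x\|\le\|e\|+24\|e'-e\|$.
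\end{proof}

For finite $q$, let $\beta=50$ and $w=\lceil2\cdot50^q/\varepsilon\rceil$. For $q=\infty$, let $\beta=1$ and $w=\lceil50/\varepsilon\rceil$. For $i=1,\dots,m+w-1$, \emph{window} $i$ consists of the junctions $b\in\{1,\dots,m\}$ with $i-w<b\le i$, together with their adjacent long segments. Thus:
\begin{itemize}
\item junction $b$ lies in the $w$ windows $b,\dots,b+w-1$;
\item each of $S_0$ and $S_m$ lies in the same windows as its one adjacent junction;
\item for $0<b<m$, the segment $S_b$ lies in the windows $b,\dots,b+w$. We call it \emph{outer} in windows $b$ and $b+w$.
\end{itemize}
Let $F_i(\omega)$ be the minimum of the convex program restricted to window $i$, with the residuals on outer segments multiplied by $\beta$ in the objective. Define
\[
G(\omega)=\Big(\frac1w\sum_iF_i(\omega)^q\Big)^{1/q}\quad(q<\infty),
\qquad\qquad G(\omega)=\max_iF_i(\omega)\quad(q=\infty).
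\]

\begin{proposition}[Windows Determine the Global Value]\label{prop:glue}
Every chain satisfies
\[
G(\omega)/(1+\varepsilon)\le F(\omega)\le(1+\varepsilon)G(\omega).
\]
\end{proposition}
\begin{proof}
Restrict an optimal global solution to each window. For finite $q$, this gives $\sum_iF_i^q\le(w-1+2\beta^q)F^q\le w(1+\varepsilon)F^q$. For $q=\infty$, it gives $G\le F$.

For the other inequality, take an optimal solution in each window $i$, with residuals $e^i$. We build a global solution. Let each of $\lambda^b$, $z_b$, $e_{S_0}$ and $e_{S_m}$ be the average of its values in the $w$ windows that contain it. For $0<b<m$, apply Lemma~\ref{lem:splice} to $e^b_{S_b}$ and $e^{b+w}_{S_b}$ to obtain $x_b$, and put
\[
e_{S_b}=\frac1w\Big(x_b+\sum_{i=b+1}^{b+w-1}e^i_{S_b}\Big).
\]
Constraints (F1) and (F2) are preserved by averaging. By the two identities of Lemma~\ref{lem:splice}, every junction $b$ satisfies
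\[
R_b(e)=\frac1w\sum_{i=b}^{b+w-1}R_b(e^i),\qquad
L_b(e)=\frac1w\sum_{i=b}^{b+w-1}L_b(e^i).
\]
So (F3) at junction $b$ is the average of the same constraint over its $w$ windows, and it holds exactly.

For finite $q$ and $0<b<m$, convexity gives
\[
\|e_{S_b}\|^q\le\frac1w\Big(\beta^q\|e^b_{S_b}\|^q+\beta^q\|e^{b+w}_{S_b}\|^q+\sum_{i=b+1}^{b+w-1}\|e^i_{S_b}\|^q\Big).
\]
Likewise, $\|z_b\|^q$, $\|e_{S_0}\|^q$ and $\|e_{S_m}\|^q$ are at most their averages over windows. Summing yields $F^q\le G^q$. For $q=\infty$, each block of the global solution has norm at most $(50+w-1)G/w\le(1+\varepsilon)G$.
\end{proof}

\subsection{The Network and the Approximation Scheme}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Pad each chain with blank entries on both sides. The entries in positions $i-w,\dots,i+1$ determine the program of window $i$, including the extent of its long segments and which of them are outer. A sequence of types is a chain if and only if it satisfies conditions on single and consecutive entries, which enforce the segment lengths, together with $\sum_b(v_b-u_b)=K-1$.

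Form a network whose vertices record $w+1$ consecutive entries and the number of breakpoints used so far. An arc appends one admissible entry and drops the oldest. The source and the sink are all blank, with counts $0$ and $K-1$. A blank may be appended only at count $K-1$, and no arc leaves the sink. The network is acyclic, it has size $(T/\varepsilon)^{O(w)}$, and its source--sink paths are the chains.

Each arc determines one window. Give it length $F_i^q$, or $F_i$ if $q=\infty$, and length zero if the window has no junction. A shortest path, or a bottleneck path if $q=\infty$, gives a chain $\omega^*$ that minimizes $G$. By Propositions~\ref{prop:convex} and~\ref{prop:glue},
\[
F(\omega^*)\le(1+\varepsilon)^2\min_\omega F(\omega)\le(1+\varepsilon)^3\,\OPT .
\]
Solve the convex program of $\omega^*$, and convert its solution into a fit by Propositions~\ref{prop:convex} and~\ref{prop:weights}. The loss is at most $(1+9\varepsilon)(1+\varepsilon)^3\OPT+\eta$.

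Each program minimizes an $\ell_q$ norm over a rational polyhedron of polynomial description length. For $q\in\{1,2,\infty\}$ it is a linear or convex quadratic program, and is solved exactly in polynomial time. For other $q$, the ellipsoid method finds a feasible point within any prescribed additive error, in time polynomial in the number of digits required (\citet{gls1988}). These errors are absorbed into $\eta$. Rescaling $\varepsilon$ and $\eta$ and applying Remark~\ref{rem:eta} completes the proof.
\end{proof}

\begin{corollary}[An Integral Formulation with a Near-Exact Objective]
For finite $q$, the unit-flow polytope of this network is integral and does not depend on $y$ or $D$. With arc costs $F_i^q/w$, its LP value is within a factor $1+O(\varepsilon)$ of $\OPT^q$.
\end{corollary}
\begin{proof}
Flow constraints are totally unimodular, so the LP value is $\min_\omega G(\omega)^q$. Apply Propositions~\ref{prop:weights}--\ref{prop:glue}.
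\end{proof}

In \citet{ndx2026}, the integral polytope describes the assignment, and the fitting error is attached to it by big-$M$ constraints. The polytope above is much larger, but a linear objective on it captures the fitting error, continuity included.

\section{Limits of Approximation}
\label{sec:limits}

\subsection{Least Squares and the Intermediate Losses}

Let $1<q<\infty$ and $h\le1$. A single junction is already enough for hardness.

\begin{lemma}[Instances with One Junction]\label{lem:one}
Given $A\in\mathbb Z^{D\times n}$ with $n\ge2$, one can construct in polynomial time an instance with integer data, $T=n+2$ and $K=n$, for which
\[
\OPT=\min\Big\{\frac{\|A\lambda\|_q}{\|B\lambda\|_{q'}}:\ \lambda\ge0,\ \sum_t\lambda_t=1\Big\}.
\]
Moreover, $2\|\lambda\|_{q'}\le\|B\lambda\|_{q'}\le4\|\lambda\|_{q'}$ for all $\lambda\ge0$.
\end{lemma}
\begin{proof}
Index the columns of $A$ by the nodes. Set $y_1=y_2=0$, and define $y$ so that $(-1)^{t+1}\Delta y_t$ is column $t$ of $A$. Then $\phi(\lambda,y)=A\lambda$. The only proper assignment has long segments $\{1,2\}$ and $\{T-1,T\}$, and one junction containing all nodes. For fixed $\lambda$, each column of a weighted fit ranges over the hyperplane with normal $((-1)^t(B\lambda)_t)_t$. The $\ell_q$ distance from column $d$ of $y$ to this hyperplane is $|(A\lambda)_d|/\|B\lambda\|_{q'}$. Proposition~\ref{prop:weights} now gives the formula. The last claim follows from $B\lambda\ge2\lambda$ and the triangle inequality.
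\end{proof}

We reduce from Label Cover. An instance consists of a bipartite graph $(U,U',E)$ in which all vertices of $U$ have the same positive degree, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The value of the instance is the largest fraction of edges satisfied by a labeling.

For each constant $\gamma>0$, it is NP-hard to distinguish value $1$ from value at most $\gamma$. For each $\zeta>0$, the same holds under quasi-polynomial reductions with $\gamma=2^{-(\log L)^{1-\zeta}}$, where $L$ is the size of the instance (\citet{arora1998,raz1998}).

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Index $\lambda$ by $U\times\Sigma$, so that $n=|U||\Sigma|$. Let $N\lambda=0$ be the following system, whose coefficients lie in $\{0,\pm1\}$:
\begin{align*}
\sum_a\lambda_{u,a}&=\sum_a\lambda_{u',a} &&\text{for } u,u'\in U,\\
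\sum_{a:\,\pi_e(a)=a'}\lambda_{u,a}&=\sum_{a:\,\pi_{e'}(a)=a'}\lambda_{u',a} &&\text{for edges } e=(u,v),\ e'=(u',v),\text{ and } a'\in\Sigma'.
\end{align*}
Put
\[
s=|U|^{-1/q},\qquad c=\min\{1,(q'-1)/2\},\qquad \rho=\gamma^{c/q'},\qquad H=(n+1)!.
\]
Take an integer $M\ge Hn/\rho$ of polynomial length. Let $A$ consist of one row of ones and the rows of $MN$, and apply Lemma~\ref{lem:one}. The row of ones ensures $\OPT\ge1/4$.

\emph{Value $1$.} Put weight $1/|U|$ on each pair $(u,a)$ of a labeling that satisfies every edge. Then $\|A\lambda\|_q=1$ and $\|\lambda\|_{q'}=s$, so $\OPT\le1/(2s)$.

\emph{Value at most $\gamma$.} First let $\lambda$ be a probability vector with $N\lambda=0$. Each $x_u=|U|\lambda_{u,\cdot}$ is a distribution on $\Sigma$. All edges at $v\in U'$ push these distributions forward to the same distribution $x'_v$. Label the vertices independently from these distributions. An edge $(u,v)$ is satisfied with probability $\|x'_v\|_2^2\ge\|x_u\|_2^2$, so the average of $\|x_u\|_2^2$ over $U$ is at most $\gamma$. Since
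\[
\|x_u\|_{q'}^{q'}\le\|x_u\|_\infty^{q'-1}\le(\|x_u\|_2^2)^{c},
\]
Jensen's inequality gives $\|\lambda\|_{q'}^{q'}\le|U|^{1-q'}\gamma^c$, that is, $\|\lambda\|_{q'}\le s\rho$.

To extend this bound to all probability vectors, consider the polytope
\[
\Big\{(\lambda,\xi):\ \lambda\ge0,\ \textstyle\sum_t\lambda_t=1,\ \|N\lambda\|_\infty\le\xi\le1\Big\}.
\]
By Cramer's rule, each vertex has $\xi=0$ or $\xi\ge1/H$. The convex function $\|\lambda\|_{q'}-H\xi$ is at most $s\rho$ at vertices of the first kind, and at most $0$ at the others. It is therefore at most $s\rho$ on the whole polytope. As $s\ge1/n$, every probability vector satisfies
\[
\|\lambda\|_{q'}\le s\rho+H\|N\lambda\|_\infty\le s\rho\,(1+M\|N\lambda\|_\infty)\le2s\rho\,\|A\lambda\|_q .
\]
Hence $\OPT\ge1/(8s\rho)$.

The two cases differ by the factor $\gamma^{-c/q'}/4$, which exceeds any given constant when $\gamma$ is small. For the second claim, use $T\le L+2$ and the quasi-polynomial hardness of Label Cover with $\zeta/2$ in place of $\zeta$.
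\end{proof}

These instances consist almost entirely of one-observation segments. By Theorem~\ref{thm:main}(a), forbidding such segments removes the hardness for equally spaced data. For irregularly spaced data it does not.

\begin{corollary}[Irregular Sampling]
Let $1<q<\infty$. If arbitrary distinct rational observation times are allowed, then approximation within any constant factor is NP-hard for every fixed minimum segment length $h\ge1$.
\end{corollary}
\begin{proof}
In the instance above, repeat $y_t$ at the times $t+k\sigma$ for $k=0,\dots,h-1$. Each $k$ gives a translate of the original instance. When the value is at most $\gamma$, every fit therefore has loss at least $h^{1/q}/(8s\rho)$.

When the value is $1$, the proof of Proposition~\ref{prop:weights} gives a fit of the original instance with loss at most $1/s$ and positive rational weights of polynomial length. Its slope changes are obtained from $\Delta g$ by the triangular system \eqref{eq:hinge}. Hence, for a fixed polynomial $P$ in the input length, its slopes are at most $2^P$ in absolute value and its breakpoints are at least $2^{-P}$ from the integers. For a sufficiently small $\sigma$ of polynomial length, each segment of this function contains $h$ of the new observations, and its loss is at most $2h^{1/q}/s$. The ratio $1/(16\rho)$ is again arbitrarily large.
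\end{proof}

\subsection{Dependence on the Accuracy and on the Number of Segments}

Theorem~\ref{thm:main}(c) follows from the next two propositions, which are proved in Appendices~\ref{app:poly} and~\ref{app:ls}.

\begin{proposition}[No FPTAS for the $\ell_1$ and $\ell_\infty$ Losses]\label{prop:poly}
Let $q\in\{1,\infty\}$ and fix $h$. Given an instance and a threshold $Z>0$, it is NP-hard to distinguish the existence of a fit with loss at most $Z$ from $\OPT\ge(1+T^{-23})Z$.
\end{proposition}

\begin{proposition}[No FPTAS for Least Squares with Long Segments]\label{prop:ls}
For $q=2$, with $h\ge2$ part of the input, the problem is NP-hard. An FPTAS would decide whether an $n$-vertex graph has a $k$-clique in time $2^{O(k)}n^{O(1)}$, and so would imply $\mathrm{FPT}=\mathrm W[1]$ (\citet{downey1995}).
\end{proposition}

The remaining part of the question of \citet{nd2026} is settled in Appendix~\ref{app:fixed} by extending their argument.

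\begin{proposition}[Fixed Number of Segments]\label{prop:fixed}
For fixed $K$ and $q\in\{1,2,\infty\}$, one can decide in polynomial time whether some fit has loss at most a given rational number.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

For equally spaced data in arbitrary dimension, continuous fitting with shared change-points either has an approximation scheme or admits no constant factor, unless $\mathrm P=\mathrm{NP}$. The loss and the minimum segment length determine which. Under least squares, requiring two observations per segment instead of one moves the problem from the second class to the first. Three questions remain open: whether the running time can be improved to $f(\varepsilon)$ times a fixed polynomial, what can be achieved for the $\ell_1$ and $\ell_\infty$ losses under irregular sampling, and whether short windows give useful bounds within MIP solvers.

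\appendix
\section*{Appendix}

\section{Construction Supporting Proposition~\ref{prop:poly}}
\label{app:poly}

We reduce from positive one-in-three satisfiability, which is NP-complete (\citet{schaefer1978}). Given triples from $\{1,\dots,n\}$, it asks for $x\in\{0,1\}^n$ with $x_i+x_j+x_k=1$ on every triple. By adding unused variables, we may assume that $n$ is large and that there are at most $n$ triples.

Fix $H\equiv1\pmod 8$ with $H\ge\max\{h,17\}$. Implied constants depend only on $H$. Let $K=2n+1$ and $T=KH$. The intended assignment is $\tau_j=jH$, with segment centers $c_j=(j-1)H+(H+1)/2$. We assume that $r$ is compatible with it until the last paragraph, where this is proved. A \emph{channel} is one column of $y$.

\paragraph{Pivots.} Pivot set $0$ consists of $p_0=c_1-4$, the points $p_j=c_j$ for $1\le j\le K$, and $p_{K+1}=c_K+4$. For $1\le i\le n$, pivot set $i$ is the same except that $p_{2i}=c_{2i}+4$. For a pivot set, define $\mu\in\R^K$ by
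\[
\mu_1=1,\qquad \mu_{j+1}/\mu_j=(p_{j+1}-r_j)/(r_j-p_j).
\]
We write $\mu^i$ for the vector of set $i$. All these ratios are $\Theta(1)$, and only two of them differ between sets $0$ and $i$. Hence $\mu^i_j=\Theta(\mu^0_j)$.

For values $a_0,\dots,a_{K+1}$ at the pivots, put $s_j=(a_{j+1}-a_j)/(p_{j+1}-p_j)$ and
\[
\psi(a)=\sum_{j=1}^K(-1)^j\mu_j(s_{j-1}-s_j)=\sum_{j=0}^{K+1}(-1)^j\rho_ja_j .
\]
Expanding shows that $\rho_j>0$. Since pivots are at least $4$ apart, $\sum_j\rho_j\le\|\mu\|_1$.

Lines of slopes $m_j$ through the points $(p_j,a_j)$, for $1\le j\le K$, meet at the breakpoints exactly when
\begin{equation}\label{eq:lever}
\mu_j(m_j-s_j)+\mu_{j+1}(m_{j+1}-s_j)=0\qquad(1\le j<K).
\end{equation}
The first and last lines pass through $(p_0,a_0)$ and $(p_{K+1},a_{K+1})$ when $m_1=s_0$ and $m_K=s_K$. This has two consequences.
\begin{enumerate}[label=(P\arabic*)]
\item The pivot values of any $g\in V(r)$ satisfy $\psi=0$. This is the alternating sum of \eqref{eq:lever}.
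\item If all $\mu_j=\Theta(1)$, then any $a_0,\dots,a_K$ are interpolated by some $g\in V(r)$ with $\|g\|_\infty=O(K)\max_j|a_j|$. This follows by solving \eqref{eq:lever} forward from $m_1=s_0$. If also $\psi(a)=0$, then (P1) gives $g(p_{K+1})=a_{K+1}$.
\end{enumerate}

\paragraph{Testing a linear equation.} Consider an equation $\sum_jb_j\mu_j=0$ for one pivot set, with $b_j=O(1)$. Define $a$ by $a_0=a_1=0$ and $(-1)^j(s_{j-1}-s_j)=K^{-4}b_j$. Then $\|a\|_\infty=O(K^{-2})$ and $\psi(a)=K^{-4}\sum_jb_j\mu_j$. If the equation holds and all $\mu_j=\Theta(1)$, then (P2) gives a function $g^a\in V(r)$ that equals $a$ at all pivots and has $\|g^a\|_\infty\le1$.

For $q=\infty$, use two channels, equal to $a_j+(-1)^j$ and $a_j-(-1)^j$ at $p_j$, and zero elsewhere. Call $1$ their \emph{baseline}. The function $g^a$, when it exists, has error $1$ in both. Conversely, if both errors are at most $1+\gamma$, then (P1) gives $|\psi(a)\pm\sum_j\rho_j|\le(1+\gamma)\sum_j\rho_j$ for both signs. This forces $\gamma\ge0$ and $|\psi(a)|\le\gamma\|\mu\|_1$.

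For $q=1$, define $\sigma\in\R^T$ as follows. On the five points from $p_0$ to $p_1$, and on the five from $p_K$ to $p_{K+1}$, use the pattern $(-\frac12,1,-1,1,-\frac12)$. At the other pivots use $0$. By the choice of $H$, the remaining points of each segment split into runs of four, on which we use $(1,-1,-1,1)$. Each pattern is orthogonal to affine sequences, so $\sigma\perp V(r)$. Use one channel $y$, equal to $a$ at the pivots and to $\sigma$ elsewhere, with baseline $\langle\sigma,y\rangle\le2T$. For $g\in V(r)$, (P1) gives
\[
\|y-g\|_1\ge\langle\sigma,y-g\rangle+\frac12\sum_j|a_j-g(p_j)|\ge\langle\sigma,y\rangle+\frac{|\psi(a)|}{2\|\mu\|_1}.
\]
The function $g^a$, when it exists, attains the baseline.

For both losses, errors within $\gamma$ of the baseline imply
\begin{equation}\label{eq:test}
\Big|\sum_jb_j\mu_j\Big|\le2\gamma K^4\|\mu\|_1 .
\end{equation}

\paragraph{The equations.} Put $\alpha_i=c_{2i}-r_{2i-1}$ and $\alpha_i'=r_{2i}-c_{2i}$. Then
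\begin{equation}\label{eq:ratios}
\frac{\mu^0_{2i-1}}{\mu^0_{2i}}=\frac{H-\alpha_i}{\alpha_i},\quad
\frac{\mu^0_{2i+1}}{\mu^0_{2i}}=\frac{H-\alpha'_i}{\alpha'_i},\quad
\frac{\mu^i_{2i-1}}{\mu^i_{2i}}=\frac{H-\alpha_i}{\alpha_i+4},\quad
\frac{\mu^i_{2i+1}}{\mu^i_{2i}}=\frac{H-\alpha'_i}{\alpha'_i-4}.
\end{equation}
Let $\xi=n^{-6}$, $\bar\alpha_0=H/2$ and $\bar\alpha_1=H(1+\xi)/(2+\xi)$, so that $\bar\alpha_x/(H-\bar\alpha_x)=1+\xi x$ for $x\in\{0,1\}$. There are rational numbers $b',b'',b'''=O(1)$ with
\[
b'(H-\alpha)(\alpha-4)+b''(\alpha^2-16)+b'''(H-\alpha)(\alpha+4)=(\alpha-\bar\alpha_0)(\alpha-\bar\alpha_1)
\]
identically in $\alpha$, as one sees by interpolating at $\alpha=-4,H,4$. We test the following equations.
\begin{enumerate}[label=(E\arabic*)]
\item $\mu^0_{2i+1}-\mu^0_1=0$ for $1\le i\le n$.
\item $b'\mu^i_{2i-1}+b''\mu^i_{2i}+b'''\mu^i_{2i+1}=0$ for $1\le i\le n$.
\item $\mu^0_{2i}+\mu^0_{2j}+\mu^0_{2k}-(3+\xi)\mu^0_1=0$ for each triple $\{i,j,k\}$.
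\end{enumerate}
When $\alpha_i'=\alpha_i$, the left side of (E2) equals $\mu^i_{2i}(\alpha_i-\bar\alpha_0)(\alpha_i-\bar\alpha_1)/(\alpha_i^2-16)$.

\paragraph{The forcing channel.} Let $f(t)=n^3\sum_{j=1}^{K-1}(t-jH-\frac12)_+$. For $q=\infty$, add the channel $f$ and put $Z=1$. For $q=1$, add the channel $f+\sigma^\circ$, where $\sigma^\circ$ is zero at the centers and consists of runs $(1,-1,-1,1)$ elsewhere. As before, its error is at least the baseline $T-K$, with equality if $g=f$ at the centers and $\|g-f\|_\infty\le1$. For $q=1$, let $Z$ be the sum of all baselines. In both cases $1\le Z=O(n^2)$.

\paragraph{Satisfiable instances.} Given a solution $x$, take $\alpha_i=\alpha_i'=\bar\alpha_{x_i}$. All equations hold and all $\mu^i_j=\Theta(1)$, so every test channel attains its baseline. Since $r_j=jH+\frac12+O(\xi)$, the function $n^3\sum_j(t-r_j)_+$ is within $O(n^{-2})$ of $f$. By (P2), a correction of size $O(n^{-1})$ makes it agree with $f$ at the centers. The total loss is therefore $Z$.

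\paragraph{Recovering a solution.} Take any fit, with any assignment, whose loss is at most $Z+n^{-20}$. In the forcing channel $\|g-f\|_\infty=O(n^2)$, while $\Delta f=n^3/2$ at $jH$ and at $jH+1$. So $\Delta g\ne0$ at these nodes, and each of the intervals $(jH-1,jH+1)$ and $(jH,jH+2)$ contains a breakpoint. As there are only $K-1$ breakpoints, $r_j\in(jH,jH+1)$ for every $j$.

For $q=1$, no channel is now below its baseline. Hence for both losses, \eqref{eq:test} holds with $\gamma=n^{-20}$, and each equation has error $O(n^{-15})\max_j\mu^0_j$. Consecutive entries of $\mu^0$ have bounded ratio, so (E1) gives $\max_j\mu_j^0=O(1)+O(n^{-15})\max_j\mu^0_j$. Thus all errors are $O(n^{-15})$, and all $\mu^i_j=\Theta(1)$.

By (E1) and \eqref{eq:ratios}, $\alpha_i'=\alpha_i+O(n^{-15})$. Then (E2) gives $(\alpha_i-\bar\alpha_0)(\alpha_i-\bar\alpha_1)=O(n^{-15})$. Since $\bar\alpha_1-\bar\alpha_0=\Theta(n^{-6})$, we have $\alpha_i=\bar\alpha_{x_i}+O(n^{-9})$ for some $x_i\in\{0,1\}$, and so $\mu^0_{2i}=1+\xi x_i+O(n^{-9})$. Finally, (E3) gives $x_i+x_j+x_k=1+O(n^{-3})$ on every triple, so $x$ is a solution. Unsatisfiable instances therefore have $\OPT\ge Z+n^{-20}\ge(1+T^{-23})Z$. \qed

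\section{Construction Supporting Proposition~\ref{prop:ls}}
\label{app:ls}

Take a graph on the vertices $0,\dots,n$, with $n\ge3$ and $2\le k\le n$. Put $K=k+1$, $h=4n$ and $T=Kh+n-1$. The minimum length forces $r_j\in[jh,jh+n]$. Conversely, any vertices $a_1<\dots<a_k$ give breakpoints $r_j=jh+a_j$, compatible with the assignment $\tau_j=jh+\min\{a_j,n-1\}$. By \eqref{eq:hinge}, $\vartheta_j=\Delta(t-r_j)_+$ is a probability vector on at most two points of $\{jh,\dots,jh+n\}$.

\paragraph{Data.} Call $(s,s')=(jh+a,\ j'h+a')$ a \emph{conflict} if $1\le j<j'\le k$ and the vertices $a,a'$ are equal or nonadjacent. Let $d_s\in\mathbb Z^T$ represent the functional $g\mapsto\Delta g_s$, so that $\|d_s\|_2^2=6$. For each conflict, include the channel $d_s-(-1)^{j'-j}d_{s'}$. For each $d\in\{d_s,d_{s'}\}$ and all $t<t'$, also include the channel with entry $d(t')$ at $t$, entry $-d(t)$ at $t'$, and zeros elsewhere. By Lagrange's identity, the outer products of the latter channels sum to $6I-dd^\top$. The outer products of all channels of this conflict therefore sum to
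\[
12I-(-1)^{j'-j}(d_sd_{s'}^\top+d_{s'}d_s^\top).
\]
Let $P$ be the orthogonal projector onto $V(r)$, which has dimension $K+1$. As $d_s\perp d_{s'}$, the least squared loss for breakpoints $r$ is
\begin{equation}\label{eq:ls}
Z+2\sum_{\text{conflicts}}(-1)^{j'-j}d_s^\top Pd_{s'},\qquad Z=12(T-K-1)\cdot\#\{\text{conflicts}\}=n^{O(1)}.
\end{equation}

\paragraph{Signs.} Use the basis of $V(r)$ given by the hat functions at $0,r_1,\dots,r_k,T+1$. Consecutive points are between $3n$ and $5n$ apart. The Gram matrix $\Gamma$ is therefore positive definite and tridiagonal, and the entries on its three diagonals are $\Theta(n)$.

Write $\Gamma=\Gamma_0+E$ with $\Gamma_0$ its diagonal part. The matrix $\Gamma_0-E$ is obtained from $\Gamma$ by alternating sign changes, so it is positive definite too. Thus $(\Gamma_0-E)^{-1}=\sum_{l\ge0}(\Gamma_0^{-1}E)^l\Gamma_0^{-1}$ is a convergent series of nonnegative matrices. Its term $l=|i-i'|$ shows that $(-1)^{i-i'}(\Gamma^{-1})_{ii'}\ge2^{-O(k)}/n$.

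Let $C$ map hat coefficients to the slope changes at $r_1,\dots,r_k$. Row $j$ of $C$ has signs $(+,-,+)$ in columns $j-1,j,j+1$, is zero elsewhere, and has $|C_{jj}|=\Theta(1/n)$. Put $X=C\Gamma^{-1}C^\top$. For a conflict, we then have
\[
d_s^\top Pd_{s'}=\vartheta_j(s)\,\vartheta_{j'}(s')\,X_{jj'},\qquad(-1)^{j'-j}X_{jj'}\ge2^{-O(k)}n^{-3},
\]
because all terms of $X_{jj'}$ have the same sign.

\paragraph{The gap.} Every summand in \eqref{eq:ls} is thus nonnegative, and a $k$-clique makes all of them zero. Suppose that there is no $k$-clique. For any $r$, choose $a_j$ with $\vartheta_j(jh+a_j)\ge1/2$. Two of these choices form a conflict, so the squared loss is at least $Z+2^{-O(k)}n^{-3}$. This proves NP-hardness. An FPTAS with $\varepsilon=2^{-O(k)}n^{-O(1)}$ would distinguish the two cases in time $2^{O(k)}n^{O(1)}$. \qed

\section{Proof of Proposition~\ref{prop:fixed}}
\label{app:fixed}

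We use the fact that, in a fixed number of variables, the realizable sign conditions of a family of integer polynomials can be listed in time polynomial in their number, degrees and coefficient lengths (\citet{bpr2006}).

Enumerate the $T^{O(K)}$ assignments. For each, the design matrix of $V(r)$ has $K+1$ columns and entries affine in $r$. For given $r$ and a given channel, some optimal coefficient vector is supported on a column basis and is determined by a nonsingular square linear system. For $q=2$ this system is the normal equations. For $q=1$ it sets selected residuals to zero. For $q=\infty$ it sets selected residuals to plus or minus a common unknown value. There are polynomially many such systems, and by Cramer's rule each defines a candidate that is a rational function of $r$ of bounded degree.

Partition the compatible breakpoints by the signs of all determinants, all candidate residuals, and all sums and differences of two residuals. On each part, the error of each available candidate, squared if $q=2$, is a rational function of bounded degree. Refine each part by the signs of the pairwise differences of these errors. This gives polynomially many sets. On each, the optimal total loss, squared if $q=2$, is a single rational function of degree $O(D)$ in $K-1$ variables. One further sign computation per set compares it with the threshold. \qed

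\end{document}
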